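# Minimax Convergence and Cohort Design for Federated Learning under Worst-Case Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over a wireless network, $K$ randomly drawn clients upload in each epoch and some packets are lost. When losses are blind to the identity of the sender, they can be offset by scheduling more clients. This paper determines what any training protocol can achieve when the network guarantees only that at most $m$ of the $K$ packets are lost. For smooth convex clients with gradient diversity $\lambda$ and a Polyak–Łojasiewicz global loss, let

$$r=\min_{0\le\beta\le1/\lambda}\left\{\Pr[\mathrm{Bin}(K,\beta)>m]+\sqrt{\frac{1-\beta\lambda}{\lambda-1}}\right\}.$$

Whenever $r\le1/4$ and the local epochs are long enough, the minimax number of epochs for a small target loss $\epsilon$ is $\Theta(r^{-1}\log(1/\epsilon))$. The constants are universal, so the condition number does not enter. The lower bound covers all randomized protocols with unrestricted packets. As consequences, one lost packet per epoch raises the optimal total upload from order $\lambda\log(1/\epsilon)$ to $\lambda^{5/4}\log(1/\epsilon)$. At a fixed loss ratio $\gamma$, the epoch count is bounded in $K$ if $\gamma\lambda<1$, grows as $(K/\log K)^{1/4}$ if $\gamma\lambda=1$, and grows exponentially if $\gamma\lambda>1$.

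**Index Terms:** Federated learning, packet loss, gradient diversity, lower bounds, network scheduling.

## I. Introduction

As training data move to phones and sensors, FL has become a standard way to fit a shared model without collecting those data [2]. Over wireless links, every exchange costs time and energy, and some exchanges fail. A network designer therefore needs to know how the number $G_\epsilon$ of global epochs depends on the network.

Wan et al. [1] give such a formula for federated averaging and use it to select the cohort size $K$. Their channel delivers at least $K(1-\gamma)$ of the $K$ uploads. The network enters their bound through the factor $(\lambda-1)/(K(1-\gamma))$, where $\lambda$ measures how far the data are from i.i.d. Under this law, a larger cohort always makes up for a worse channel.

The law rests on a second hypothesis, that losses are identically distributed over the clients [1, Lemma 1]. This can fail while the count guarantee holds. For example, a server may keep the fastest uploads and discard the rest [4]. The discarded clients may be the same ones every time, and they may hold data that nobody else has.

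We ask how small $G_\epsilon$ can be made, by any protocol, from the count guarantee alone. For convex clients we determine the answer up to universal constants.

### A. Related works

Convergence of local methods under bounded gradient diversity was studied in [1], [3]. Both works give upper bounds for particular algorithms.

The closest work is that of Su et al. [5], who let an adversary silence a fraction $\gamma$ of $K$ clients sampled without replacement. They determine the minimax limiting error caused by gradient noise and additive heterogeneity. In our notation, their upper bounds need $\gamma\lambda$ to be bounded away from $1$ from below, and their strongly convex theorem needs $\gamma\lambda<0.01/\kappa^2$, where $\kappa$ is the condition number. They also point out the role of the threshold $\gamma\lambda=1$. In our setting their limiting error is zero, and their lower bounds do not determine the number of epochs. Binomial large deviations appear in the study of Byzantine clients under subsampling [6], where they are used to make bad epochs unlikely.

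Without adversarial loss, optimal minibatch rates under interpolation are given in [7]. Novoselov et al. [8] extend them to intermittent communication, in part by accelerating on Moreau envelopes. Minibatch projection methods under linear regularity are analyzed in [9]. These analyses use unbiased samples. Selective loss creates bias, and accelerated methods are known to accumulate oracle errors [10].

Several of our tools are borrowed. The protocol combines Lan's accelerated iteration [11], a step toward the most violated sampled constraint as in [12], and a projection onto accumulated cuts in the style of Haugazeau [13]. The hard instance uses Nesterov's chain [14], split between two clients as in [15] and hidden by random directions and flat zones as in [16].

### B. Contributions

1. We prove a lower bound on $G_\epsilon$ in terms of $K$, $m$ and $\lambda$. It holds for arbitrary randomized protocols and any finite amount of local work. The channel in the proof only drops the packets of one fixed client.
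2. We give a protocol that matches this bound against adaptive channels, below, at and above the threshold $\gamma\lambda=1$. The main new step shows that the damage erasures do to an accelerated update is repaid by one greedy update.
3. We derive design rules. For fixed $m$, a cohort of order $\lambda^{1-1/(2m+2)}$ is order-optimal for every ratio of communication cost to computation cost. For a fixed loss ratio, we find the three regimes stated in the abstract.

## II. System Model and Problem Formulation

### A. Federated learning process

There are $N$ clients with losses $f_j:\mathbb R^d\to\mathbb R$ and positive weights $q_j$ that sum to one. The global loss $f=\sum_jq_jf_j$ has a nonempty set $W^*$ of minimizers and minimum value $f^*$. We write $\Delta(w)=\mathrm{dist}(w,W^*)$ and assume $\Delta(0)\le R$.

In each global epoch, the server broadcasts a message. Then $K$ clients are drawn independently with probabilities $q_j$, as in [3] and [1, Appendix A]. Each draw produces one upload. After $G$ epochs, the server outputs a model $\hat w$.

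| Notation | Definition |
|---|---|
| $K$ | Uploads per epoch |
| $m$ | Largest number of lost packets per epoch, $0\le m<K$ |
| $E_l$ | Local oracle calls per upload |
| $\lambda$ | Gradient diversity |
| $\kappa$ | Condition number $L/\mu$ |
| $p(b)$ | $\Pr[\mathrm{Bin}(K,b)>m]$ |

### B. System model

*1) Communication model.* The channel erases at most $m$ of the $K$ packets. Its choice may depend on the instance and on everything that has happened so far, but not on future draws. The guarantee of [1] corresponds to $m=\lfloor\gamma K\rfloor$.

*2) Computation model.* Before an upload, client $j$ may evaluate $(f_j,\nabla f_j)$ exactly at $E_l$ adaptively chosen points. Protocols may be randomized and may use all problem parameters and the identities of the drawn clients. Clients may keep memory. Query points and message sizes are unrestricted.

### C. Problem formulation

Let $G_\epsilon$ be the least $G$ for which some protocol achieves $\mathbb Ef(\hat w)-f^*\le\epsilon$ for every channel and every instance satisfying Section III-A, with any $N$ and $d$. Following [1], the training cost is

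$$G_\epsilon\,(KC_{u,0}+E_lC_{n,0}+T_d),\tag{1}$$

where $C_{u,0}$, $C_{n,0}$ and $T_d$ are the costs of one upload, one local step and one broadcast. We first determine $G_\epsilon$ and then minimize (1) over $K$.

## III. FL Convergence Analysis

### A. Preparations

*1) Assumptions on the loss functions.*

**Assumption 1.** Each $f_j$ is convex, has an $L$-Lipschitz gradient, and has minimum value $0$.

**Assumption 2** (Polyak–Łojasiewicz, or P-L). For all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.

*2) Non-i.i.d. data.*

**Assumption 3** (gradient diversity [1], [3]). For some $\lambda>1$ and all $w$,

$$\sum_jq_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2.$$

**Remark 1.** By Assumption 3 and convexity, every point of $W^*$ minimizes every $f_j$, so $f^*=0$. The normalization in Assumption 1 means that each client knows its own minimum value. Since $\sum_jq_j\|\nabla f_j\|^2\le2Lf\le\kappa\|\nabla f\|^2$, we take $\lambda\le\kappa$ throughout.

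### B. Results on $G_\epsilon$

Define

$$s(\beta)=\sqrt{\frac{1-\beta\lambda}{\lambda-1}},\qquad r=\min_{0\le\beta\le1/\lambda}\{p(\beta)+s(\beta)\}.\tag{2}$$

The objective is positive. Its values at the two endpoints give

$$0<r\le\min\{p(1/\lambda),(\lambda-1)^{-1/2}\}<1.\tag{3}$$

In particular, $r\le1/4$ for all $K$ and $m$ once $\lambda\ge17$.

**Theorem 1** (lower bound). Let $r\le1/4$. For every $E_l$, every $G$ and every protocol with $G$ epochs, there are a channel and an instance with at most three clients, satisfying Assumptions 1–3, such that

$$\mathbb Ef(\hat w)-f^*\ge\frac{LR^2}{8\lambda}\,e^{-13rG}.$$

The proof is in Appendix B.

**Theorem 2** (upper bound). Let $M=1+\kappa/\lambda$ and

$$E_l\ge E_0:=1+\left\lceil\sqrt M\,\ln(50M^2/r)\right\rceil.$$

Under Assumptions 1–3 and for every channel, the protocol of Section IV-B achieves

$$\mathbb Ef(\hat w)-f^*\le\frac{LR^2}{2}(1-c)^{\lfloor rG/6\rfloor},\qquad c=5\cdot10^{-10}.$$

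Each of its packets holds one vector and one scalar. The proof is in Appendix C.

The constant $c$ has not been optimized. Combining the two theorems gives the main result.

**Corollary 1.** If $r\le1/4$, $E_l\ge E_0$ and $\epsilon\le LR^2/(64\lambda^2)$, then, with universal constants,

$$G_\epsilon=\Theta\!\left(\frac1r\ln\frac{LR^2}{\epsilon}\right).\tag{4}$$

The two terms in (2) are the two ways in which information can reach the server. Suppose that a fraction $\beta$ of the clients could each solve the problem alone. The channel can hide them unless more than $m$ are drawn, which happens with probability $p(\beta)$. Gradient diversity forces the other clients to hold enough information for joint progress at rate $s(\beta)$. The worst instance chooses $\beta$ to make the sum smallest.

Theorem 1 also applies to the larger class of smooth, possibly nonconvex P-L losses considered in [1].

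## IV. Design Principles for FL

### A. Optimal hyper-parameters

*1) A fixed number of lost packets.*

**Theorem 3.** Fix $m$, and let $\lambda\ge17$. Under the conditions of Corollary 1, with constants depending only on $m$,

$$G_\epsilon=\Theta\!\left(\left[\sqrt\lambda+\left(\frac\lambda K\right)^{m+1}\right]\ln\frac{LR^2}{\epsilon}\right).\tag{5}$$

For all unit costs, $K_0=m+\lceil\lambda^{1-1/(2m+2)}\rceil$ minimizes (1) over $K$ up to such a constant. The least total number of uploads is

$$\min_KKG_\epsilon=\Theta\!\left(\lambda^{\frac32-\frac1{2m+2}}\ln\frac{LR^2}{\epsilon}\right).$$

The proof is in Appendix D.

A lossless network reaches full speed with about $\lambda^{1/2}$ clients per epoch. If a single packet may be lost, it needs about $\lambda^{3/4}$.

**Remark 2.** Suppose instead that $m=\gamma K$ packets are erased uniformly at random. The received packets then come from $K-m$ independent draws, and both proofs apply with $(K-m,0)$ in place of $(K,m)$. The bracket in (5) becomes $\sqrt\lambda+\lambda/(K(1-\gamma))$. Thus the product $K(1-\gamma)$ of [1] is the right quantity for identity-blind loss, even for optimal protocols.

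*2) A fixed loss ratio.*

**Theorem 4.** Fix $\lambda>1$ and $\gamma\in(0,1)$. Let $m=\lfloor\gamma K\rfloor$ and $K\to\infty$. Then

$$
\frac1r=\begin{cases}
(1+o(1))\max\left\{1,\sqrt{\dfrac{\lambda-1}{1-\gamma\lambda}}\right\},&\gamma\lambda<1,\\[3mm]
(1+o(1))\left(\dfrac{2(\lambda-1)K}{\ln K}\right)^{1/4},&\gamma\lambda=1,\\[3mm]
\exp\big(K\,\mathrm{KL}(\gamma\,\|\,1/\lambda)+O(\ln K)\big),&\gamma\lambda>1,
\end{cases}
$$

where $\mathrm{KL}$ is the binary relative entropy. The proof is in Appendix E.

When $\gamma\lambda\ge1$, enlarging the cohort eventually slows down every protocol, although more packets arrive. In a large cohort, the number of important clients is concentrated and rarely exceeds the erasure budget. The hypothesis of identically distributed losses in [1] therefore cannot be removed, by any change of algorithm.

### B. Training protocol

*1) Client side.* Let $\tau=1/(\mu\lambda)$, and define the Moreau envelope

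$$\phi_j(y)=\min_z\left\{\tau f_j(z)+\tfrac12\|z-y\|^2\right\}.\tag{6}$$

To *query* $y$, the server spends one epoch with broadcast $y$. A drawn client runs $E_0-1$ steps of Nesterov's method on (6), starting from $y$, and obtains a point $z$. It uploads the affine function

$$\ell_{j,z}(w)=\tau f_j(z)+\langle\tau\nabla f_j(z),w-z\rangle-\tfrac12\|\tau\nabla f_j(z)\|^2.\tag{7}$$

*2) Server side.* By (3), there is a unique $\bar\beta\in(0,1/\lambda)$ with $p(\bar\beta)=r/2$. Put

$$\bar\theta=\frac1\lambda-\bar\beta,\qquad\chi=\frac{2\bar\theta}r,\qquad c_0=10^{-4},\qquad h=\frac{c_0r}\chi,\qquad T=\left\lceil\frac1r\right\rceil,$$

$$a_t=ht,\qquad A_t=\tfrac38ht(t+1),\qquad\alpha_t=\frac{a_t}{A_{t-1}+a_t}=\frac8{3t+5}.$$

Training proceeds in stages of $3T\le6/r$ epochs. The first stage starts at $0$, and each later stage starts at the previous output. The final model is the output of the last completed stage, or $0$ if there is none.

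**One stage, started at $w_0$.**

1. Set $x_0=v_0=w_0$.
2. For $t=1,\dots,T$:
   - Query $y_t=(1-\alpha_t)x_{t-1}+\alpha_tv_{t-1}$. Let $\hat\ell_t$ be the sum of the received packets divided by $K$.
   - Query $v_{t-1}$. Let $\ell'_t$ be a received packet with the largest value at $v_{t-1}$.
   - Set $v_t=v_{t-1}-a_t\nabla\hat\ell_t-\frac1{24}\nabla\ell'_t$ and $x_t=(1-\alpha_t)x_{t-1}+\alpha_tv_t$.
3. Query $w_0$ in each of $T$ further epochs.
4. Output the projection $w^+$ of $w_0$ onto $\{w:\ell(w)\le0\text{ for every packet }\ell\text{ received in this stage}\}$.

The second query in step 2 protects the momentum. An erased packet can harm the accelerated update only to the extent that its sender has a large loss at $v_{t-1}$. If such clients are common enough to matter, they sometimes exceed the erasure budget in the second query, and the greedy update recovers the damage.

## V. Conclusion

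For convex clients and $r\le1/4$, the one-dimensional minimization (2) gives the minimax epoch count under a count guarantee on packet loss. It replaces the product law $K(1-\gamma)$ and changes the optimal cohort size by a polynomial factor in $\lambda$.

The upper bound uses convexity, exact gradients and known local minimum values, and its constant is too small to guide tuning. We do not claim that $E_0$ is the least sufficient local epoch, or that (4) is tight when $r>1/4$. The lower bound uses random cohorts, so it does not cover a server that can poll a chosen client again. The minimax rate for nonconvex clients remains open.

## Appendix A. Preparations

We use three standard facts.

- A nonnegative function $\psi$ with a $1$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2\psi$, and $\sqrt{2\psi}$ is $1$-Lipschitz. Each $\phi_j$ is such a function. It is also convex and vanishes on $W^*$.
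- Assumption 2 implies $\|\nabla f(w)\|\ge\mu\Delta(w)$ [17, Theorem 2 and its proof].
- For a $1$-strongly convex, $M$-smooth function with minimizer $z^*$, $k$ steps of Nesterov's method from $y$ leave an objective gap of at most $M\|y-z^*\|^2e^{-k/\sqrt M}$ [14, Section 2.2].

Replacing $f_j$ in (6) by its tangent plane at $z$ shows that

$$\ell_{j,z}\le\phi_j\quad\text{everywhere, for every }z.\tag{8}$$

The first lemma converts gradient diversity into a growth bound that survives the removal of clients.

**Lemma 1.** If a set $J$ of clients has total weight $\beta\le1/\lambda$, then for all $y$,

$$\sum_{j\notin J}q_j\phi_j(y)\ge\frac18\left(\frac1\lambda-\beta\right)\Delta(y)^2.$$

*Proof.* Let $z$ minimize $f(z)+\frac\mu2\|z-y\|^2$, and put $u=y-z=\nabla f(z)/\mu$. Then $\|u\|\ge\Delta(z)\ge\Delta(y)-\|u\|$, so $\|u\|\ge\Delta(y)/2$.

The vectors $g_j=\tau\nabla f_j(z)$ satisfy $\sum_jq_jg_j=u/\lambda$ and $\sum_jq_j\|g_j\|^2\le\|u\|^2/\lambda$. By (8) and $f_j\ge0$,

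$$\phi_j(y)\ge\zeta_j:=\langle g_j,u\rangle-\tfrac12\|g_j\|^2.$$

We have $\sum_jq_j\zeta_j\ge\|u\|^2/(2\lambda)$, while each $\zeta_j\le\|u\|^2/2$. Hence $\sum_{j\notin J}q_j\zeta_j\ge(1/\lambda-\beta)\|u\|^2/2$. ∎

**Lemma 2.** Let $\nu=r/25$. The packet $\ell_j$ that client $j$ computes for a query $y$ satisfies

$$\ell_j(y)\ge(1-\nu)\phi_j(y),\qquad\|\nabla\ell_j-\nabla\phi_j(y)\|^2\le2\nu\phi_j(y),\qquad\|\nabla\ell_j\|^2\le3\ell_j(y).$$

*Proof.* Let $\Phi$ be the objective in (6). It is $1$-strongly convex and $M$-smooth, and its minimizer satisfies $\|y-z^*\|^2\le2\phi_j(y)$. Expanding (7) gives $\Phi(z)-\ell_j(y)=\frac12\|\nabla\Phi(z)\|^2$. Therefore

$$\phi_j(y)-\ell_j(y)\le M\big(\Phi(z)-\Phi(z^*)\big)\le2M^2e^{-(E_0-1)/\sqrt M}\phi_j(y)\le\nu\phi_j(y).$$

The first standard fact, applied to $\phi_j-\ell_j$, gives the second claim. Finally, since $\nu\le1/25$,

$$\|\nabla\ell_j\|^2\le2(1+\sqrt\nu)^2\phi_j(y)\le2.88\,\phi_j(y)\le3\ell_j(y).\qquad∎$$

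The next lemma bounds what the channel can erase by the probability that its budget is exceeded. Define $H(b)=\frac1K\mathbb E\min\{\mathrm{Bin}(K,b),m\}$.

**Lemma 3.** We have $1/K\le\chi$ and $1-1/\lambda\le2\chi/r$. Moreover, for $0\le\beta\le1/\lambda$ and $\beta\le b\le1$,

$$H(b)-H(\beta)\le\left(\frac1\lambda-\beta\right)+\chi\,p(b).\tag{9}$$

*Proof.* By (2), $s(\bar\beta)\ge r/2$. Since $s(\bar\beta)^2=\bar\theta/(1-1/\lambda)$, this gives $1-1/\lambda\le4\bar\theta/r^2=2\chi/r$.

Differentiation gives

$$p'(b)=K\Pr[\mathrm{Bin}(K-1,b)=m]\le K,$$

$$H'(b)=\Pr[\mathrm{Bin}(K-1,b)\le m-1]\le1-p(b).$$

Since $p(1/\lambda)-p(\bar\beta)\ge r/2$, some $b_0\in(\bar\beta,1/\lambda)$ has $p'(b_0)\ge1/\chi$. Thus $1/K\le\chi$.

The ratio $(1-p(b))/p'(b)$ is a positive multiple of $\sum_{i\le m}\binom Kib^{i-m}(1-b)^{m+1-i}$, so it decreases in $b$. It is at most $\chi$ at $b_0$. Hence $H'\le\chi p'$ on $[1/\lambda,1)$. Integrating this bound, and using $H'\le1$ on $[\beta,1/\lambda]$, proves (9). ∎

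## Appendix B. Proof of Theorem 1

### 1) The instance

Let $\beta$ attain the minimum in (2), so that $p(\beta)\le r$ and $s(\beta)\le r$. Put $\xi=1-3r$ and $b=R\sqrt{1-\xi^2}$. Choose an integer $I>G$ and then $\eta>0$ such that

$$R\xi^G\sqrt{1-\xi^{2(I-G)}}-(2I+1)\sqrt I\,\eta\ge R\xi^G/\sqrt2.\tag{10}$$

Let $u_1,\dots,u_I$ be a uniformly random orthonormal family in $\mathbb R^d$. Define unit vectors and slabs by

$$n_1=u_1,\qquad n_i=\frac{u_i-\xi u_{i-1}}{\sqrt{1+\xi^2}}\ \ (i\ge2),\qquad C_i=\{w:|\langle n_i,w\rangle-b\mathbf 1_{i=1}|\le\eta\}.$$

The point $w^\circ=b\sum_i\xi^{i-1}u_i$ lies in every slab and has norm at most $R$. Let $\mathcal B$ be the closed ball of radius $6R$ about the origin, and set

$$S_1=\mathcal B\cap\bigcap_{i\text{ odd}}C_i,\qquad S_2=\mathcal B\cap\bigcap_{i\text{ even}}C_i,\qquad S_0=S_1\cap S_2.$$

Client $j\in\{0,1,2\}$ has the loss $f_j=\frac L2d_j^2$, where $d_j=\mathrm{dist}(\cdot,S_j)$. The weights are $q_0=\beta$ and $q_1=q_2=(1-\beta)/2$. Client $0$ is omitted if $\beta=0$. Assumption 1 holds, $W^*=S_0$, and $\Delta(0)\le R$.

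The channel erases as many packets of client $0$ as it can, and no others.

### 2) Assumptions 2 and 3

Write $\psi=(d_1^2+d_2^2)/2$. For real $t_1,\dots,t_I$, put $t'_1=\sqrt{1+\xi^2}\,t_1$, $t'_i=t_i$ for $2\le i\le I$, and $t'_{I+1}=0$. Then

$$\Big\|\sum_it_in_i\Big\|^2=\frac{\sum_i(t'_i-\xi t'_{i+1})^2}{1+\xi^2}\ge\frac{(1-\xi)^2}2\sum_it_i^2=\frac{9r^2}2\sum_it_i^2.\tag{11}$$

First take $w\in\mathcal B$. Let $w'$ be its projection onto $\bigcap_iC_i$, and let $\delta=\|w-w'\|$. The normals of each parity are orthonormal, so the squared violations of the slab constraints at $w$ sum to at most $2\psi(w)$. By (11), the Gram matrix of the normals has least eigenvalue at least $9r^2/2$. Correcting all violations by a least-norm displacement gives

$$\delta^2\le\frac{4\psi(w)}{9r^2}.$$

We claim that $d_0(w)\le3\delta/2$. This is clear if $w'\in\mathcal B$. Otherwise, $\langle w'-w^\circ,w-w'\rangle\ge0$ gives $\|w'\|^2\le\|w\|^2+2R\delta$, so $\|w'\|\le6R+\delta/6$. Move $w'$ toward $w^\circ$ by the fraction $(\|w'\|-6R)/(\|w'\|-R)$ of the segment. The new point lies in $S_0$, and the distance moved is at most $\frac\delta6\cdot\frac75<\frac\delta2$. This proves the claim. Thus $d_0\le\sqrt\psi/r$ on $\mathcal B$.

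For a general $w$, let $\bar w$ be its projection onto $\mathcal B$. Since $S_j\subseteq\mathcal B$, we have $\psi(w)\ge\|w-\bar w\|^2+\psi(\bar w)$. By Cauchy–Schwarz,

$$d_0(w)^2\le\left(\|w-\bar w\|+\sqrt{\psi(\bar w)}/r\right)^2\le(1+r^{-2})\psi(w).$$

From $r\ge s(\beta)$ we get $\frac{r^2}{1+r^2}\ge\frac{1/\lambda-\beta}{1-\beta}$. Hence

$$f=\frac L2\left(\beta d_0^2+(1-\beta)\psi\right)\ge\frac L{2\lambda}\Delta^2.\tag{12}$$

For $w^*\in S_0$, the projection inequality gives $\langle\nabla f_j(w),w-w^*\rangle\ge2f_j(w)$. So $\|\nabla f\|\Delta\ge2f$, and (12) yields

$$\|\nabla f\|^2\ge\frac{2L}\lambda f=\frac1\lambda\sum_jq_j\|\nabla f_j\|^2.$$

This is Assumption 3. It also gives Assumption 2, because $L/\lambda\ge\mu$.

### 3) What the server can learn

Let $\mathcal A$ be the event that client $0$ is drawn at most $m$ times in every epoch. It is independent of the $u_i$ and has probability at least $(1-r)^G$. Fix a sequence of draws in $\mathcal A$ and the protocol's random seed. No packet of client $0$ arrives, so that client can be ignored.

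Consider a *truncated run*. In epoch $t$, it answers the oracle calls of client $j\in\{1,2\}$ using, in place of $S_j$, the set

$$S_j^t=\mathcal B\cap\bigcap_{i\le t,\ i\equiv j\ (\mathrm{mod}\ 2)}C_i.$$

By induction, this run up to the end of epoch $t$ depends only on $u_1,\dots,u_t$. Within epoch $t$, the client with $j\not\equiv t\pmod 2$ depends only on $u_1,\dots,u_{t-1}$.

Take an oracle call of client $j$ in epoch $t$, and let $\tilde w$ be the projection of its argument onto $S_j^t$. Let $C_i$ be an omitted slab of this client, so that $i>t$ and $i\equiv j\pmod2$. For either parity of $t$, the point $\tilde w$ depends only on $u_1,\dots,u_{i-2}$. Given these vectors, $n_i$ is uniform on the unit sphere of their orthogonal complement. Since $\|\tilde w\|\le6R$,

$$\Pr[|\langle n_i,\tilde w\rangle|>\eta]\le\frac{36R^2}{\eta^2(d-I)}.$$

Let $\bar w$ be the projection onto $\mathcal B$ of the truncated run's output. The same bound holds for $\langle u_i,\bar w\rangle$ when $i>G$.

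There are at most $I(GKE_l+1)$ of these inner products. For large $d$, with probability at least $1/2$, all are at most $\eta$ in absolute value. Each $\tilde w$ then lies in $S_j\subseteq S_j^t$, so it is also the projection onto $S_j$. All oracle answers are therefore correct, and the true run equals the truncated run.

By induction on $i$, every $z\in S_0$ satisfies $|\langle u_i,z\rangle-b\xi^{i-1}|\le2i\eta$. Comparing the coordinates $G<i\le I$ of $z$ and $\bar w$, and using (10), gives

$$\Delta(\hat w)\ge\Delta(\bar w)\ge R\xi^G/\sqrt2.$$

By (12), averaging over the draws, the seed and the $u_i$ yields

$$\mathbb Ef(\hat w)\ge\frac{LR^2}{8\lambda}\left[(1-r)(1-3r)^2\right]^G\ge\frac{LR^2}{8\lambda}e^{-13rG}.$$

The last step holds because $\ln(1-r)+2\ln(1-3r)+13r$ is concave and is nonnegative at $r=0$ and $r=1/4$. Some fixed family $(u_i)$ attains at least this average. ∎

## Appendix C. Proof of Theorem 2

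Consider one stage, conditioned on the past. Let $\Delta_0=\Delta(w_0)$, let $w^*$ be the minimizer nearest to $w_0$, and let $\Pi=\|w^+-w_0\|^2$. By (8), every packet satisfies $\ell(w^*)\le0$. The projection inequality then gives $\Delta(w^+)^2\le\Delta_0^2-\Pi$. Since $f\le L\Delta^2/2$, it suffices to prove

$$\mathbb E\Pi\ge c\,\Delta_0^2.\tag{13}$$

Assume $\Delta_0>0$. Put $\rho=\Delta_0/60$, and let $\mathcal U$ be the closed ball of radius $\rho$ about $w_0$.

### 1) Far and near clients

Call client $j$ *far* if $\sqrt{2\phi_j(w_0)}>6\rho$, and *near* otherwise. Throughout $\mathcal U$,

$$\phi_j>12.5\rho^2\ \text{ for far }j,\qquad\phi_j\le25\rho^2\ \text{ for near }j.\tag{14}$$

Suppose that a far packet $\ell$ is received for a query $y\in\mathcal U$. Since $\ell(w^+)\le0$, Lemma 2 gives

$$\|y-w^+\|\ge\frac{\ell(y)}{\|\nabla\ell\|}\ge\sqrt{\ell(y)/3}\ge2\rho,\qquad\text{so}\qquad\Pi\ge\rho^2.\tag{15}$$

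Let $\beta$ be the total weight of the far clients. If $\beta\ge\bar\beta$, each epoch of step 3 draws more than $m$ far clients with probability at least $r/2$. Then (15) applies with probability at least $1-e^{-1/2}$, and (13) follows.

From now on, let $\beta<\bar\beta$, and define

$$\theta=\frac1\lambda-\beta>\bar\theta,\qquad F=\sum_{j\text{ near}}q_j\phi_j.$$

The function $F$ is convex and $(1-\beta)$-smooth. Lemma 1 and (14) give

$$400\,\theta\rho^2\le F\le25(1-\beta)\rho^2\quad\text{on }\mathcal U.\tag{16}$$

Hence $\theta\le(1-\beta)/16$. Since $1-\beta=1-1/\lambda+\theta$, Lemma 3 gives

$$1-\beta\le4\chi/r,\qquad h(1-\beta)\le4c_0.\tag{17}$$

Let $T'$ be the first $t$ with $A_t\theta\ge3c_0/16$. We have $T'\le T$, because $A_T\bar\theta\ge\frac38h\bar\theta/r^2=3c_0/16$. For $t\le T'$,

$$a_t\chi\le2c_0,\qquad a_t\theta\le c_0.\tag{18}$$

The first bound follows from $rT\le2$. The second follows from (17) when $t=1$, and from $a_t\le\frac83A_{t-1}$ when $t\ge2$.

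### 2) A stopped process

We follow step 2 of the protocol with one change, made only for the analysis. If a far packet is received for the query $y_t$, we replace $\hat\ell_t$ by $1/K$ times the sum of the packets of all near draws in that epoch. We then finish the iteration and stop. We also stop when $v_t\notin\mathcal U$ or $t=T'$.

Let $\sigma$ be the stopping index, and let $\mathcal E$ be the event that the replacement occurred. For $t\le\sigma$, the points $x_{t-1}$, $v_{t-1}$ and $y_t$ agree with the true run and lie in $\mathcal U$. Define $Q_0=0$ and

$$Q_t=Q_{t-1}-a_t\hat\ell_t(v_{t-1})-\tfrac1{24}\ell'_t(v_{t-1})+\tfrac12\|v_t-v_{t-1}\|^2.$$

We show that $Q_t+A_tF(x_t)$, stopped at $\sigma$, is a supermartingale. Condition on the history before an iteration $t\le\sigma$. Abbreviate

$$x=x_{t-1},\quad v=v_{t-1},\quad y=y_t,\quad a=a_t,\quad B=A_{t-1}+a=A_t+a/4,\quad\delta=v_t-v,$$

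and drop the index from $\hat\ell_t$ and $\ell'_t$.

*Descent.* We have $x_t-y=\alpha_t\delta$ and $A_t\alpha_t^2\le8h/3$. Let $\omega=A_t/B\in[3/4,1]$. Smoothness and (17) give

$$A_tF(x_t)\le A_tF(y)+\omega\langle a\nabla F(y),\delta\rangle+\tfrac18\|\delta\|^2.$$

Write $a\nabla F(y)=e-\delta$, where $e=a(\nabla F(y)-\nabla\hat\ell)-\nabla\ell'/24$. Then

$$\omega\langle e-\delta,\delta\rangle+\tfrac58\|\delta\|^2\le\|e\|\|\delta\|-\tfrac18\|\delta\|^2\le2\|e\|^2.$$

By Lemma 2, $2\|e\|^2\le4a^2\|\nabla F(y)-\nabla\hat\ell\|^2+\ell'(v)/48$. Therefore

$$Q_t-Q_{t-1}+A_tF(x_t)\le A_tF(y)-a\hat\ell(v)+4a^2\|\nabla F(y)-\nabla\hat\ell\|^2-\tfrac1{48}\ell'(v).\tag{19}$$

*The lossless part.* Let $Z$ be the number of far draws for the query $y$. We can write $\hat\ell=\ell^{\rm all}-\ell^{\rm lost}$. Here $K\ell^{\rm all}$ is the sum over all near draws, and $K\ell^{\rm lost}$ is a sum over at most $(m-Z)_+$ of them. Indeed, either all $Z$ far packets were erased, or the replacement makes $\ell^{\rm lost}=0$.

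The mean of $\ell^{\rm all}$ is the affine function $\bar\ell=\sum_{j\text{ near}}q_j\ell_j$. It satisfies $\bar\ell\le F$ and $\bar\ell(y)\ge(1-\nu)F(y)$. Also $By=A_{t-1}x+av$ and $\nu B\le\nu ta\le a/12$. Hence

$$a\bar\ell(v)=B\bar\ell(y)-A_{t-1}\bar\ell(x)\ge(A_t+a/6)F(y)-A_{t-1}F(x).\tag{20}$$

*The erased part.* For $0\le z\le25\rho^2$, let $J_z$ consist of the far clients and the near clients with $\phi_j(v)>z$. Let $b_z$ be its weight, and let $Z_z\sim\mathrm{Bin}(K,b_z)$ count the draws in $J_z$ for the query $y$. The number of terms of $\ell^{\rm lost}$ with $\phi_j(v)>z$ is at most

$$\min\{Z_z-Z,(m-Z)_+\}=\min\{Z_z,m\}-\min\{Z,m\}.$$

Using $\ell_j(v)\le\phi_j(v)\le25\rho^2$ for near clients, and then Lemma 3, we get

$$\mathbb E\ell^{\rm lost}(v)\le\int_0^{25\rho^2}[H(b_z)-H(\beta)]\,dz\le25\theta\rho^2+\chi\int_0^{25\rho^2}p(b_z)\,dz.$$

Now consider the query $v$. With probability $p(b_z)$, more than $m$ of its draws lie in $J_z$, and so one of them is received. By (14), that client has $\phi_j(v)>z/2$, which gives $\ell'(v)>z/3$. Since $\ell'(v)\ge0$, the last integral is at most $3\mathbb E\ell'(v)$. With (16), this yields

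$$\mathbb E\ell^{\rm lost}(v)\le\tfrac1{16}F(y)+3\chi\,\mathbb E\ell'(v).\tag{21}$$

*The gradient error.* By Cauchy–Schwarz, Lemma 2 and (17),

$$\|\nabla F(y)-\nabla\bar\ell\|^2\le2\nu(1-\beta)F(y)\le\chi F(y).$$

By independence of the draws and Lemmas 2 and 3,

$$\mathbb E\|\nabla\ell^{\rm all}-\nabla\bar\ell\|^2\le3F(y)/K\le3\chi F(y).$$

For the erased part, Cauchy–Schwarz gives

$$\|\nabla\ell^{\rm lost}\|^2\le\frac{(m-Z)_+}{K^2}\sum_{\text{near draws}}\|\nabla\ell_j\|^2.$$

Given that a specified draw is a particular near client, $Z$ has the law $\mathrm{Bin}(K-1,\beta)$. By Lemma 3, the conditional mean of $(m-Z)_+$ is then at most

$$1+K[H(1)-H(\beta)]\le K(2\chi+\theta).$$

So $\mathbb E\|\nabla\ell^{\rm lost}\|^2\le3(2\chi+\theta)F(y)$. Combining the three estimates gives

$$\mathbb E\|\nabla F(y)-\nabla\hat\ell\|^2\le30(\chi+\theta)F(y).\tag{22}$$

*The drift.* Insert (20)–(22) into (19) and use (18). The conditional expected increment of $Q_t+A_tF(x_t)$ is at most

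$$\left(-\tfrac16+\tfrac1{16}+360c_0\right)aF(y)+\left(6c_0-\tfrac1{48}\right)\mathbb E\ell'(v)\le0.$$

The process starts at zero and $\sigma$ is bounded. Therefore

$$\mathbb E[Q_\sigma+A_\sigma F(x_\sigma)]\le0.\tag{23}$$

### 3) Progress of the projection

Let $Y=\frac14\|v_\sigma-w_0\|^2-Q_\sigma$. Outside $\mathcal E$, either $v_\sigma\notin\mathcal U$, or $\sigma=T'$ and $x_\sigma\in\mathcal U$. In the first case $\frac14\|v_\sigma-w_0\|^2\ge\rho^2/4$. In the second, (16) gives $A_\sigma F(x_\sigma)\ge75c_0\rho^2$. So (23) implies

$$\mathbb EY\ge\mathbb E\left[\tfrac14\|v_\sigma-w_0\|^2+A_\sigma F(x_\sigma)\right]\ge75c_0\rho^2\,(1-\Pr[\mathcal E]).\tag{24}$$

Suppose that $w$ satisfies $\hat\ell_t(w)\le0$ and $\ell'_t(w)\le0$ for all $t\le\sigma$. Expanding the update of $v_t$ and summing over $t$ gives

$$\tfrac12\|v_\sigma-w\|^2-\tfrac12\|w_0-w\|^2\le Q_\sigma.$$

Since $\|v_\sigma-w_0\|^2\le2\|v_\sigma-w\|^2+2\|w-w_0\|^2$, it follows that $Y\le\|w-w_0\|^2$. This holds on every sample path, so $w$ may be random.

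Outside $\mathcal E$, take $w=w^+$ to get $Y\le\Pi$. On $\mathcal E$, take $w=w^*$ to get $Y\le3600\rho^2$, while (15) gives $\Pi\ge\rho^2$. In both cases,

$$Y+75c_0\rho^2\mathbf 1_{\mathcal E}\le3601\,\Pi.$$

Taking expectations and using (24) gives

$$\mathbb E\Pi\ge\frac{75c_0}{3601\cdot3600}\,\Delta_0^2\ge5\cdot10^{-10}\Delta_0^2,$$

which is (13). ∎

## Appendix D. Proof of Theorem 3

Splitting the range in (2) at $\beta=1/(2\lambda)$, and using (3), gives

$$\min\{p(1/(2\lambda)),(2\lambda)^{-1/2}\}\le r\le\min\{p(1/\lambda),(\lambda-1)^{-1/2}\}.$$

A union bound gives $p(b)\le(Kb)^{m+1}$. For the reverse bound, form $m+1$ disjoint groups of $k=\lfloor K/(m+1)\rfloor\ge K/(2m+2)$ trials. Requiring one success in each group gives

$$p(b)\ge(1-e^{-kb})^{m+1}\ge\left(\tfrac12\min\{1,kb\}\right)^{m+1}.$$

Thus $r$ has the order of $\min\{(K/\lambda)^{m+1},\lambda^{-1/2}\}$, and (5) follows from (4).

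The following comparisons hold up to constants depending on $m$. For $K\ge K_0$, the epoch count equals that at $K_0$, and an epoch costs no less. For $K<K_0$, the epoch count is larger by the factor $(K_0/K)^{m+1}$, while the cost of an epoch is smaller by a factor of at most $K_0/K$. So $K_0$ minimizes (1). Taking $C_{n,0}=T_d=0$ gives the upload count. ∎

## Appendix E. Proof of Theorem 4

We use throughout that $p$ increases and $s$ decreases.

*Case $\gamma\lambda<1$.* For small $\delta>0$, the law of large numbers gives $p(\gamma-\delta)\to0$ and $p(\gamma+\delta)\to1$. Moreover,

$$\min\{p(\gamma+\delta),s(\gamma+\delta)\}\le r\le\min\{1,\,p(\gamma-\delta)+s(\gamma-\delta)\}.$$

Letting $K\to\infty$ and then $\delta\to0$ gives $r\to\min\{1,s(\gamma)\}$.

*Case $\gamma\lambda=1$.* For fixed $t\in(0,1)$, let $\beta_t=\gamma-\sqrt{t\gamma(1-\gamma)(\ln K)/K}$. Then

$$s(\beta_t)=\left(\frac{t\ln K}{(\lambda-1)K}\right)^{1/4},\qquad p(\beta_t)=K^{-t/2+o(1)}.$$

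The second estimate follows from the Berry–Esseen theorem, whose $O(K^{-1/2})$ error is negligible because $t<1$. If $t>1/2$, then $r\le(1+o(1))s(\beta_t)$. If $t<1/2$, then $r\ge\min\{p(\beta_t),s(\beta_t)\}=s(\beta_t)$ for large $K$. Letting $t\to1/2$ proves the claim.

*Case $\gamma\lambda>1$.* Let $p_1=p(1/\lambda)$. The Chernoff bound and Stirling's formula give

$$p_1=\exp\big(-K\,\mathrm{KL}(\gamma\,\|\,1/\lambda)+O(\ln K)\big).$$

If $s(\beta)<p_1$, then $1/\lambda-\beta\le s(\beta)^2<p_1^2$. Since $p'\le K$, this gives $p(\beta)\ge p_1-Kp_1^2$. Hence $p_1(1-Kp_1)\le r\le p_1$, and $Kp_1\to0$. ∎
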